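# On the Likelihood Ratio Test in Deviated Gaussian Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deviated Gaussian mixture of experts $(1-\lambda)g_0(Y|X)+\lambda\sum_{j=1}^k p_jf(Y|a_j^\top X+b_j,\sigma_j)$ is a model for testing a known conditional density $g_0$. We ask how large the likelihood ratio statistic $\Lambda_n$ is when $g_0$ is correct and the regression coefficients are unrestricted. The answer depends on the *shape* of the covariate domain $\mathcal X\subset\mathbb R^d$. For every convex body $\mathcal X$, every $k$, and every $g_0$ comparable to a linear Gaussian expert, we prove that
$$\Lambda_n=k\{\log\log n+2\log W(\log n)\}+o_P(\log\log n),$$
where $W$ is a normalized mean volume of the caps of $\mathcal X-\mathcal X$. Hence $\Lambda_n/(k\log\log n)$ tends to $1$ on a cube and to $d$ on a ball, and in the plane it can tend to any number in $[1,2]$. The curvature of the baseline matters too. On a polytope, the limit is $1$ when the baseline mean is a ReLU network and $1+d/2$ when it is smooth and strongly convex.

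## 1 INTRODUCTION

Let $(X_1,Y_1),\ldots,(X_n,Y_n)\in\mathcal X\times\mathbb R$ be independent copies of a pair $(X,Y)$, where $\mathcal X\subset\mathbb R^d$ and $d\ge1$. Nguyen, Nguyen and Ho [1] model the law of $Y$ given $X$ by the *deviated Gaussian mixture of experts*
$$p_{\lambda,G}(Y|X):=(1-\lambda)g_0(Y|X)+\lambda\sum_{j=1}^k p_jf(Y|a_j^\top X+b_j,\sigma_j).\tag{1}$$
Here $g_0$ is a known conditional density, which we call the baseline, and $f(\cdot|\mu,\sigma)$ is the normal density of mean $\mu$ and variance $\sigma$. The mixing measure $G=\sum_jp_j\delta_{(a_j,b_j,\sigma_j)}$ belongs to the set $\mathcal O_k(\Theta)$ of probability measures on $\Theta$ with at most $k$ atoms.

**Universal assumptions.** The domain $\mathcal X$ is a convex body, on which the density of $X$ is bounded above and away from zero. The baseline satisfies
$$C^{-1}\le \frac{g_0(y|x)}{f(y|m_0(x),\sigma_0)}\le C\quad\text{on }\mathcal X\times\mathbb R\tag{2}$$
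for some Lipschitz function $m_0$, its *mean function*. The parameter space is $\Theta=\mathbb R^d\times\mathbb R\times[\underline\sigma,\overline\sigma]$, where $0<\underline\sigma\le\sigma_0\le\overline\sigma<\infty$. Condition (2) holds with an affine $m_0$ for every Gaussian mixture of experts whose largest variance belongs to a single expert.

**Likelihood ratio test.** Model (1) is motivated in [1] by the goodness-of-fit test of the null hypothesis that $g_0$ generates the data. The natural statistic is
$$\Lambda_n:=2\sup_{\lambda\in[0,1],\,G\in\mathcal O_k(\Theta)}\ell_n(\lambda,G),\qquad \ell_n(\lambda,G):=\sum_{i=1}^n\log\frac{p_{\lambda,G}(Y_i|X_i)}{g_0(Y_i|X_i)}.$$
All probabilities below are computed under the null. The theory of deviated models [1, 2, 3] concerns estimation over a compact parameter space, and the shape of $\mathcal X$ plays no role in its rates. We ask whether that shape affects the test when slopes and intercepts are left free, as they are in the usual EM fit.

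The closest earlier work has no covariates. For the model $(1-\lambda)N(0,1)+\lambda N(b,1)$ with $b\in\mathbb R$, Hartigan [4] showed that $\Lambda_n$ diverges. Building on Bickel and Chernoff [5], Liu and Shao [6] proved that $\Lambda_n-\log\log n$ has a Gumbel limit. Power was studied in [7, 8], and a split version of the test in [9].

Under compactness or penalization, limit laws are available for general mixtures [10] and for normal mixture regressions [11]. Zhang and Volgushev [12] characterize divergence for nonparametric Gaussian and Poisson mixtures with bounded parameters. Fukumizu [13] proves divergence for neural networks by exhibiting many nearly orthogonal scores, an idea that goes back to [4] and that we also use. We know of no earlier sharp rate for regression mixtures with unbounded coefficients.

**Challenge discussion.** Three features are absent from Hartigan's problem. First, a remote hyperplane fits only those extreme responses whose covariates lie in a small cap of $\mathcal X$, so we must count caps of an arbitrary convex body. Second, one tilted hyperplane can fit large responses on one side of $\mathcal X$ and small responses on the opposite side, so the objects to count are *pairs* of opposite caps. Third, experts close to the baseline produce high-order cancellations, while experts at the edge of the sample admit no Gaussian approximation. Both kinds must be controlled without losing a constant factor.

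| Mean function $m_0$ | Domain $\mathcal X$ | Limit of $\Lambda_n/(k\log\log n)$ |
|---|---|---|
| Affine | Polytope | $1$ |
| Affine | $C^2$ boundary | $d$ |
| Affine | Product of $l$ balls | $d-l+1$ |
| Affine | Hull of a symmetric subset of the circle with box dimension $\alpha$ | $1+\alpha$ |
| Piecewise affine | Polytope | $1$ |
| Curved in $q$ directions, as in Theorem 2(b) | Polytope | $1+q/2$ |
| No covariates, $k=1$, unit variance [6] | None | $1$ |

*Table 1: Growth of the likelihood ratio statistic under the null.*

**Contribution.** We determine $\Lambda_n$ to first order, for any number of experts with unknown variances, in two settings (see Table 1).

**1. Affine settings:** When $m_0$ is affine, Theorem 1 gives one formula for every convex body. It involves only $k$ and the difference body $\mathcal X-\mathcal X$.

**2. Non-affine settings:** When $\mathcal X$ is a polytope, Theorem 2 shows that finitely many kinks of $m_0$ cost nothing, whereas each direction of curvature adds $\frac k2\log\log n$.

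**Organization.** Section 2 introduces the geometric quantity that governs the test. Section 3 states the theorems and sketches their proofs, and Section 4 concludes. Complete proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the volume of a set, $\mathbb B_T$ for the centered ball of radius $T$, and $V$ for the total variation distance between joint laws of $(X,Y)$. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ may depend on the model and on $k$, but never on $n$ or $T$.

## 2 BACKGROUND

For a convex body $K$ and $\xi\in\mathbb R^d$, let
$$\operatorname{cap}_K(\xi):=\{x\in K:\ \xi^\top x\ge\max_{x'\in K}\xi^\top x'-1\}.$$
This is the cap of $K$ of width $1/|\xi|$ in the direction of $\xi$.

**Definition 1 (Cap complexity).** Let $\mathcal D:=\mathcal X-\mathcal X=\{x-x':x,x'\in\mathcal X\}$. The cap complexity of $\mathcal X$ is
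$$W(T):=T^d\int_{S^{d-1}}|\operatorname{cap}_{\mathcal D}(Te)|\,de.$$

Lemma 1 in Appendix A shows that, up to a logarithmic factor, $W(T)$ counts the essentially different pairs of opposite caps of $\mathcal X$ of width $1/T$.

**Proposition 1 (Values of the cap complexity).** *The following hold as $T\to\infty$.*

*(i) For every convex body, $1\lesssim W(T)\lesssim T^{(d-1)/2}$.*

*(ii) If $\mathcal X$ is a polytope, then $W(T)\lesssim(\log T)^d$.*

*(iii) If $\mathcal X$ has a $C^2$ boundary, then $W(T)\asymp T^{(d-1)/2}$.*

*(iv) For a product $\mathcal X_1\times\mathcal X_2$, we have $W(T)=W_1(T)W_2(T)T^{o(1)}$.*

*(v) If $\mathcal X\subset\mathbb R^2$ is the convex hull of a closed subset $E=-E$ of the unit circle with box dimension $\alpha$, then $W(T)=T^{\alpha/2+o(1)}$.*

The proof is in Appendix B.1. The integral $\int_0^TW(t)\,dt/t$ is a truncated Holmes–Thompson volume of the Funk geometry of $\mathcal D$. Proposition 1 therefore parallels known facts on cap coverings [14] and on volume growth in Hilbert geometry [15, 16], and we claim no geometric novelty for it.

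**Example 1.** The difference body cannot be replaced by $\mathcal X$ itself. Let $\mathcal X\subset\mathbb R^3$ be the convex hull of the arcs $(s,0,1-s^2)$ and $(0,t,t^2-1)$, where $|s|,|t|\le1$. In directions near the vertical, $\mathcal D$ is bounded by the paraboloid $(s,-t,2-s^2-t^2)$, so $W(T)\asymp T$. On the other hand, $\mathcal X$ is within distance $1/T$ of a polytope made of $O(\sqrt T)$ tetrahedra. By (10) below, the analogous quantity for the caps of $\mathcal X$ is at most $T^{1/2+o(1)}$.

The geometry does not affect the order of $\Lambda_n$ over a compact set of experts with finite information. The following statement is of a familiar type [10], and it is a by-product of Appendix B.2.

**Proposition 2 (Compact parameter space).** *If $\Theta$ is replaced by a compact subset of $\Theta^\circ:=\Theta\cap\{\sigma<2\sigma_0\}$, then $\Lambda_n=O_P(1)$.*

## 3 DIVERGENCE RATES OF THE LIKELIHOOD RATIO

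### 3.1 Affine Settings

**Theorem 1.** *Assume that $m_0$ is affine. Then, for every convex body $\mathcal X$ and every $k\ge1$,*
$$\Lambda_n=k\big\{\log\log n+2\log W(\log n)\big\}+o_P(\log\log n).$$

The proof is in Appendix A.1. We make three observations.

**(i)** By Proposition 1, the ratio $\Lambda_n/(k\log\log n)$ is asymptotically between $1$ and $d$. Polytopes attain the lower end and smooth bodies the upper end. Rounding off a cube by any fixed amount, so that its boundary becomes $C^2$, multiplies the leading term of every fixed-level critical value by $d$.

**(ii)** The constant is not a count of parameters. Each expert has $d+1$ unbounded coefficients, yet on a polytope it contributes only as much as Hartigan's single location parameter. In the plane the constant can be irrational.

**(iii)** The estimation theory in [1] depends on whether $g_0$ is distinguishable from the experts, and on how many atoms they share. Neither affects the leading term of $\Lambda_n$. Nor does the variance range, even when it contains experts with infinite information.

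### 3.2 Non-affine Settings

We now take $\mathcal X$ to be a polytope, so that its boundary contributes nothing, and let the baseline be a nonlinear regression.

**Theorem 2.** *Assume that $\mathcal X$ is a polytope, and let $k\ge1$.*

*(a) If $m_0$ is continuous and piecewise affine with finitely many polyhedral pieces, then $\Lambda_n/\log\log n\to k$ in probability.*

*(b) Let $m_0(x)=h(Ax)$, where $A$ is a $q\times d$ matrix of rank $q$, and $h$ is $C^2$ near $A\mathcal X$ with positive definite (or negative definite) Hessian. Then $\Lambda_n/\log\log n\to k(1+q/2)$ in probability.*

The proof is in Appendix A.2. Part (a) covers every fixed ReLU network. For example, with one expert on $[-1,1]$, the constant is $1$ for $m_0(x)=|x|$ and $3/2$ for $m_0(x)=x^2$.

The proofs also show where the fitted experts go.

**Corollary 1.** *In the setting of either theorem, let $(\hat\lambda_n,\widehat G_n)$ satisfy $\ell_n(\hat\lambda_n,\widehat G_n)\ge\Lambda_n/2-1$. Then*
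$$V(p_{\hat\lambda_n,\widehat G_n},g_0)=O_P\big(\sqrt{\log\log n/n}\big).$$
*Moreover, for every compact $\Theta_0\subset\Theta^\circ$, with probability tending to one $\widehat G_n$ has exactly $k$ atoms and none of them lies in $\Theta_0$.*

The proof is at the end of Appendix B.2.

### 3.3 Proof Sketch

Let $R=\sqrt{\log n}$, so that $\log\log n=2\log R$. The statistic behaves like a scan, performed once by each expert, over about $R$ response levels and $N$ covariate patterns. This gives $2k\log(RN)$. In Theorem 1 we have $N\approx W(R^2)$, and in Theorem 2 we have $N\approx1$ or $N\approx R^{q/2}$.

**Upper bound.** The argument has three steps.

**Step 1.** We dominate all weighted experts at the detection scale by about $RN$ envelopes, each only polylogarithmically larger in $R$ than the experts it covers.

**Step 2.** We split each envelope into brackets and bound an exponential moment. This needs no Gaussian approximation and keeps the sharp constant.

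**Step 3.** A pigeonhole argument separates bounded experts from remote ones. The former contribute $O_P(1)$, and the contributions of the latter add up.

**Lower bound.** We construct many nearly orthogonal scores. In Theorem 1, each score has a part in the upper tail and a part in the lower tail. We group the experts by their upper cap, select the best lower cap within each group, and then select the best group.

## 4 CONCLUSION

We have determined the first-order null behavior of the goodness-of-fit statistic in the deviated Gaussian mixture of experts with unrestricted coefficients. It is governed by the boundary of the covariate domain and by the curvature of the baseline.

Our results give the leading term and not a limit law. Since $\log\log n<3.1$ for $n\le10^9$, they are not meant for finite-sample calibration, and we report no simulations. Lower-order terms, unbounded or non-convex domains, and general nonlinear baselines remain open.

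## References

[1] H. Nguyen, K. Nguyen and N. Ho. On parameter estimation in deviated Gaussian mixture of experts. *AISTATS*, 2024.

[2] D. Do, N. Ho and X. Nguyen. Beyond black box densities: parameter learning for the deviated components. *NeurIPS*, 2022.

[3] F. Yan, H. Nguyen, D. Le, P. Akbarian and N. Ho. Understanding expert structures on minimax parameter estimation in contaminated mixture of experts. *AISTATS*, 2025.

[4] J. A. Hartigan. A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conference in Honor of Neyman and Kiefer*, 1985.

[5] P. Bickel and H. Chernoff. Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift*, 1993.

[6] X. Liu and Y. Shao. Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* 123, 2004.

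[7] P. Hall and M. Stewart. Theoretical analysis of power in a two-component normal mixture model. *J. Statist. Plann. Inference* 134, 2005.

[8] J.-M. Azaïs, É. Gassiat and C. Mercadier. Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. *Bernoulli* 12, 2006.

[9] H. Shi and M. Drton. On universal inference in Gaussian mixture models. arXiv:2407.19361.

[10] X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.* 31, 2003.

[11] H. Kasahara and K. Shimotsu. Testing the number of components in normal mixture regression models. *J. Amer. Statist. Assoc.* 110, 2015.

[12] Y. Zhang and S. Volgushev. On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610. See also arXiv:2604.12087.

[13] K. Fukumizu. Likelihood ratio of unidentifiable models and multilayer neural networks. *Ann. Statist.* 31, 2003.

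[14] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35, 1988.

[15] G. Berck, A. Bernig and C. Vernicos. Volume entropy of Hilbert geometries. *Pacific J. Math.* 245, 2010.

[16] C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1996.

[18] M. C. Laskowski. Vapnik–Chervonenkis classes of definable sets. *J. London Math. Soc.* 45, 1992.

[19] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23, 1995.

[21] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.

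[22] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334, 2002.

[23] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146, 1997.

[24] R. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

[25] D. Pollard. *A User's Guide to Measure Theoretic Probability*. Cambridge University Press, 2002.

---

# Supplementary Material

Appendix A deduces the theorems from a general upper bound, a general lower bound and a counting lemma. Appendix B proves those three tools and the remaining statements.

## A PROOF OF MAIN RESULTS

Replace $Y$ by $(Y-m_0(X))/\sqrt{\sigma_0}$, and rescale $m_0$ and the parameters accordingly. Then $\sigma_0=1$ and $g_0(y|x)\asymp\phi(y)$, the standard normal density. The expert $\theta=(a,b,\sigma)$ now has mean
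$$m(x)=\mu_a(x)+b,\qquad \mu_a(x):=a^\top x-m_0(x).$$
If $m_0$ is affine, we absorb it into $(a,b)$ and take $m_0=0$.

Let $P$ be the law of $Z=(X,Y)$, and let $\|\cdot\|$ be the norm of $L^2(P)$. Put $L_\theta:=f(y|m(x),\sigma)/g_0(y|x)$, so that $PL_\theta=1$ and $L_\theta\lesssim e^{y^2/2}$. Set
$$R:=\sqrt{\log n},\qquad y_n:=\sqrt2R,\qquad\rho:=R/\log R.$$
The event $\Omega_n:=\{\max_i|Y_i|\le y_n\}$ has probability $1-O(1/R)$.

We often use that a convex function $\delta$ on a convex body, with minimum $0$ at $x_0$, satisfies
$$\{\delta\le\tau t\}\subset x_0+\tau(\{\delta\le t\}-x_0),\qquad |\{\delta\le \tau t\}|\le\tau^d|\{\delta\le t\}|\qquad(\tau\ge1).\tag{3}$$
In particular, $W(T)\le W(\tau T)\le\tau^dW(T)$.

**Upper bound tool.** Fix $C_0$ so large that $|a|>C_0R$ implies $|m|\ge y_n$ on at least half of $\mathcal X$, whatever $b$ is. For $|a|\le C_0R$, define the depths and profiles
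$$\delta_a^\pm:=R\big[\max_{\mathcal X}(\pm\mu_a)\mp\mu_a\big],\qquad \pi_a^\pm(x):=\big|\{x'\in\mathcal X:\delta_a^\pm(x')\le\delta_a^\pm(x)+1\}\big|^{-1}.$$
The depths are $CR^2$-Lipschitz, so $1\lesssim\pi_a^\pm\lesssim R^{2d}$. Also $|\{\pi_a^\pm\ge t\}|\le1/t$, and hence $\int\pi_a^\pm\lesssim\log R$. By (3),
$$\text{two convex depths with }1+\delta\asymp1+\delta'\text{ have profiles }\pi\asymp\pi'.\tag{4}$$

A *profile cover* of size $N$ consists of functions $\Pi_1,\dots,\Pi_N\ge0$ on $\mathcal X$ with $\int\Pi_l\le(\log R)^C$, such that each $\pi_a^++\pi_a^-$ lies below one of them.

**Proposition 3.** *If there are profile covers of size $N=N_n\le R^C$, then $\Lambda_n\le2k\log(RN)+o_P(\log R)$.*

**Lower bound tool.** Let $\mathbb G$ be the isonormal Gaussian process on $L^2(P)$. For an expert with $\sigma=1$, put $S_\theta:=L_\theta/\|L_\theta\|$, and note that
$$L_\theta^2\,dP\asymp e^{m(x)^2}\phi(y-2m(x))\,dx\,dy.\tag{5}$$

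**Proposition 4.** *Let $\mathcal T_1,\dots,\mathcal T_k$ be deterministic sets of at most $R^C$ experts with $\sigma=1$ and $\max|m|\le3\rho$. Suppose that $\langle S_\theta,S_{\theta'}\rangle=o(1)$ uniformly over experts from different sets. Suppose also that, for some $t\asymp\sqrt{\log R}$ and each $j$,*
$$\max_{\theta\in\mathcal T_j}\mathbb G(S_\theta)\ge t-o_P(\sqrt{\log R}).$$
*Then $\Lambda_n\ge kt^2-o_P(\log R)$.*

To check the last hypothesis we use Slepian's inequality. By comparison with the equicorrelated case, any $p\le R^C$ jointly Gaussian standard normal variables with correlations at most $\varepsilon_n\to0$ satisfy, uniformly in $p$ and in the correlations,
$$\max\ \ge\ \sqrt{2\log p}-o_P(\sqrt{\log R}).\tag{6}$$

We also fix a grid of *levels* $M\in[\rho,2\rho]$ with spacing $2\log R$, divided into $k$ blocks of $R^{1-o(1)}$ levels each. The windows $\{y:\big||y|-2M\big|\le\log R\}$ of different levels are disjoint.

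**Counting tool.** For $\xi\in\mathbb R^d$, let $x_\xi$ maximize $\xi^\top x$ on $\mathcal X$, and put
$$\delta_\xi(x):=\xi^\top(x_\xi-x),\qquad\mathcal C(\xi):=\{x\in\mathcal X:\delta_\xi(x)\le1\},\qquad w(\xi):=\max_{\mathcal X}\delta_\xi\asymp|\xi|.$$
Write $\operatorname{osc}(\zeta;K)$ for the oscillation of $\zeta^\top x$ on a set $K$. Since $x_\xi+(x-x_\xi)/(1+\delta_\xi(x))\in\mathcal C(\xi)$, we have
$$|\zeta^\top(x-x_\xi)|\le(1+\delta_\xi(x))\operatorname{osc}(\zeta;\mathcal C(\xi))\qquad(x\in\mathcal X).\tag{7}$$
Define the Thompson-type metrics
$$\mathsf d_\pm(\xi,\xi'):=\max_{\mathcal X}\Big|\log\frac{1+\delta_{\pm\xi}}{1+\delta_{\pm\xi'}}\Big|,\qquad\mathsf d:=\max(\mathsf d_+,\mathsf d_-).$$
They satisfy $\mathsf d(\xi,\tau\xi)\le|\log\tau|$.

**Lemma 1.** *Let $T\ge2$ and $s\ge1$.*

*(a) A subset of $\mathbb B_T$ with pairwise $\mathsf d>2$ has at most $CW(T)\log T$ points.*

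*(b) The surface $\{w=T\}$ contains at least $e^{-Cs}W(T)$ points with pairwise $\mathsf d>s$.*

*(c) A $\mathsf d_+$-ball of radius $s$ contains at most $e^{Cs}$ points with pairwise $\mathsf d_+\ge1$.*

### A.1 Proof of Theorem 1

**Upper bound.** Here $\delta_a^\pm=\delta_{\pm Ra}$. Take a maximal subset of $\mathbb B_{C_0R^2}$ with pairwise $\mathsf d>2$. By (4), the functions $C(\pi^+_{\xi/R}+\pi^-_{\xi/R})$, for $\xi$ in this subset, form a profile cover. By Lemma 1(a), its size is $O(W(R^2)\log R)$. Proposition 3 gives the upper bound.

**Lower bound.** We construct the sets $\mathcal T_j$ in four steps.

**Step 1 - An expert that reaches both tails.** Given a level $M$ and a vector $\xi$ with $w(\xi)=2M^2$, let $L$ be the likelihood ratio of the unit-variance expert with mean
$$m=M-\delta_\xi/M=-M+\delta_{-\xi}/M.$$
With $\delta:=\min(\delta_\xi,\delta_{-\xi})\le M^2$, we have $M^2-2\delta\le m^2\le M^2-\delta$. Put $\Delta:=(\log R)^2$ and
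$$A_\pm:=\{\delta_{\pm\xi}(x)\le\Delta,\ |y\mp2M|\le\log R\},\qquad e_\pm(\xi):=L\mathbf 1_{A_\pm}/\|L\mathbf 1_{A_\pm}\|.$$
By (5),
$$e^{M^2}\gtrsim\|L\mathbf 1_{A_\pm}\|^2\gtrsim e^{M^2}|\mathcal C(\pm\xi)|\gtrsim e^{M^2}R^{-2d}.\tag{8}$$

Now add $\tau$ to the intercept, where $|\tau|\le C(\log R)/M$. This multiplies $L$ by $e^{\tau(y-m)-\tau^2/2}$, which equals $(1+o(1))e^{\pm\tau M}$ on $A_\pm$. By (5), the squared norm of the shifted expert outside $A_+\cup A_-$ is at most $e^{M^2}R^Ce^{-c\Delta}$, which is negligible by (8).

By (8) again, we can choose $\tau$ so that the norms of the two parts have any prescribed ratio in $[1/R,R]$. Hence, for every unit vector $(c_+,c_-)$ with nonnegative entries, there is an expert $\theta(\xi)$ with
$$\|S_{\theta(\xi)}-c_+e_+(\xi)-c_-e_-(\xi)\|=o(1),\tag{9}$$
uniformly in all the choices.

**Step 2 - Correlations.** Let $\xi,\xi'$ belong to the same level, and suppose that $\langle e_+(\xi),e_+(\xi')\rangle\ge1/\log R$. We show that $\mathsf d_+(\xi,\xi')\le C\log\log R$.

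Put $K:=\{\delta_\xi\le\Delta\}$ and $I:=K\cap\{\delta_{\xi'}\le\Delta\}$. By (5), (8) and the Cauchy–Schwarz inequality in $y$,
$$\langle e_+(\xi),e_+(\xi')\rangle\lesssim |I|\big/\sqrt{|\mathcal C(\xi)|\,|\mathcal C(\xi')|}.$$
By (3), $|I|\le\Delta^d|\mathcal C(\xi')|$ and $|K|\le\Delta^d|\mathcal C(\xi)|$. Therefore $|I|\gtrsim|K|/\Delta^{2d+1}$.

On the other hand, the area of a hyperplane section of $K$, multiplied by the width of $K$ in the normal direction, is at most $d|K|$. Hence $|I|\le d\Delta|K|/\operatorname{osc}(\xi';K)$, and so $\operatorname{osc}(\xi';K)\lesssim\Delta^{2d+2}$. As $I\neq\emptyset$, this also gives $\delta_{\xi'}(x_\xi)\lesssim\Delta^{2d+2}$. Then (7) yields $1+\delta_{\xi'}\lesssim\Delta^{2d+2}(1+\delta_\xi)$, and the claim follows by symmetry.

The same argument applies to $e_-$. We can thus fix $s=C\log\log R$ such that $\mathsf d_\pm(\xi,\xi')>s-2\log4$ implies $\langle e_\pm(\xi),e_\pm(\xi')\rangle\le1/\log R$.

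**Step 3 - Grouping.** By Lemma 1(b), the surface $\{w=2\rho^2\}$ contains $W(R^2)R^{-o(1)}$ points with pairwise $\mathsf d>2s$. Among them, choose a maximal set of centers with pairwise $\mathsf d_+>s$. Form groups by assigning each point to a center within $\mathsf d_+$-distance $s$.

By Lemma 1(c), the centers can be colored with $e^{Cs}=R^{o(1)}$ colors so that centers of equal color have $\mathsf d_+>3s$. Keep the color and the dyadic range of group sizes that account for the most points, and trim these groups to a common size $N_-$. There remain $W(R^2)R^{-o(1)}$ points. Points of different groups have $\mathsf d_+>s$. Points of the same group have $\mathsf d_+\le2s$, and therefore $\mathsf d_->2s$.

Fix a block of levels. Copy the groups to each of its levels $M$ by the map $\xi\mapsto(M/\rho)^2\xi$, which changes distances by at most $2\log4$. We obtain $N_+$ groups of size $N_-$, where
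$$R^{1-o(1)}W(R^2)\le N_+N_-\le R^C.$$
Within a group, the functions $e_-$ have inner products at most $1/\log R$. The same holds for functions $e_+$ from different groups, and different levels give disjoint supports.

**Step 4 - Two-stage selection.** By (6) and Markov's inequality, there is $\varepsilon_n\to0$ with the following property. With probability tending to one, at least half of the groups contain a member with
$$\mathbb G(e_-)\ge\sqrt{2\log N_-}-\varepsilon_n\sqrt{\log R}.$$
Select one such member in each of these groups, using only the variables $\mathbb G(e_-)$.

Every $e_+$ is supported in $\{y>0\}$ and every $e_-$ in $\{y<0\}$. So the variables $\mathbb G(e_+)$ are independent of this selection. By (6), one of the selected members also has $\mathbb G(e_+)\ge\sqrt{2\log N_+}-o_P(\sqrt{\log R})$.

Take $c_\pm^2=\log N_\pm/\log(N_+N_-)$ in (9), and let $\mathcal T_j$ be the set of experts obtained from block $j$. The errors in (9) change the Gaussian maximum by $o_P(\sqrt{\log R})$, since there are at most $R^C$ of them. Hence Proposition 4 applies with $t^2=2\log(N_+N_-)$, and gives
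$$\Lambda_n\ge2k\log\big(RW(R^2)\big)-o_P(\log R).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

In part (b) we may assume that $h$ is convex, by changing the sign of $Y$. For $z,z'\in A\mathcal X$, put
$$\beta_z(z'):=h(z')-h(z)-\nabla h(z)^\top(z'-z)\asymp|z'-z|^2.$$

**Upper bound.** Suppose that, for one choice of sign, $\pm\mu_a$ is convex on a fixed simplex $\Sigma\subset\mathcal X$. Let $x$ be an interior point of $\Sigma$ with barycentric coordinates $t_0,\dots,t_d$. The set $\{x'\in\Sigma:\pm\mu_a(x')\ge\pm\mu_a(x)\}$ contains the part of $\Sigma$ in a half-space through $x$. It therefore contains half of the symmetric set $\Sigma\cap(2x-\Sigma)$.

If $t_0$ is the largest coordinate, that symmetric set contains the box $\{|t_i'-t_i|\le t_i/d,\ i\ge1\}$. Hence, on $\Sigma$,
$$\pi_a^\pm\lesssim\min\Big(R^{2d},\prod_i t_i^{-1}\Big)\le\prod_i\min(R^{2d},t_i^{-1}).$$
The right side does not depend on $a$, and its integral is $O((\log R)^d)$.

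In case (a), triangulate $\mathcal X$ so that $m_0$ is affine on each simplex. The bound applies to both signs and gives a profile cover of size one.

In case (b), $-\mu_a$ is convex, so a single function dominates every $\pi_a^-$. For the other sign, let $x_a$ maximize $\mu_a$ on $\mathcal X$. Then
$$\delta_a^+(x)=R\beta_{Ax_a}(Ax)+l_a(x),\qquad l_a(x):=R\nabla\mu_a(x_a)^\top(x_a-x),$$
where $l_a$ is affine and $0\le l_a\lesssim R^2$. Classify $a$ by the cube of side $R^{-1/2}$ that contains $Ax_a$, and by the dyadic size of $1+l_a$ at each vertex of $\mathcal X$. There are at most $R^{q/2}(\log R)^C$ classes, and the functions $1+\delta_a^+$ are comparable within a class. By (4), we obtain a profile cover of that size. Proposition 3 gives both upper bounds.

**Lower bound.** In case (a), use one unit-variance expert per level, with mean $m=M-m_0$. By (5), $S_\theta^2dP$ has mass $1-o(1)$ in the window of $M$.

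In case (b), use the means $m=M-\beta_z(Ax)$, which have the required form $\mu_a+b$. Let $z$ range over a subset of $A\mathcal X$ with $R^{q/2-o(1)}$ points and spacing at least $3\rho^{-1/2}\log R$. We have $M^2-m^2\asymp\rho|Ax-z|^2$ and $\int e^{m^2}dx\gtrsim e^{M^2}R^{-d/2}$. By (5), $S_\theta^2dP$ has mass $1-o(1)$ on
$$\{|Ax-z|\le\rho^{-1/2}\log R,\ |y-2M|\le\log R\}.$$
These sets are pairwise disjoint.

Each block thus supplies $R^{1-o(1)}$ scores in case (a), and $R^{1+q/2-o(1)}$ scores in case (b). All their pairwise inner products are $o(1)$. Now apply (6) and Proposition 4. $\blacksquare$

## B PROOF OF AUXILIARY RESULTS

### B.1 Proof of Lemma 1 and Proposition 1

Let $\omega(d\xi):=|\operatorname{cap}_{\mathcal D}(\xi)|\,d\xi$. Polar coordinates give $\omega(\mathbb B_T)=\int_0^TW(t)\,dt/t$. Together with (3), they give, for $T\ge2$,
$$W(T)\lesssim\omega(\mathbb B_T)\lesssim W(T)\log T,\qquad\omega\{T\le w\le2T\}\asymp W(T).$$

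**Proof of Lemma 1.** The body $K_\xi:=\mathcal C(\xi)-\mathcal C(-\xi)$ lies between $\operatorname{cap}_{\mathcal D}(\xi)$ and $\operatorname{cap}_{\mathcal D}(\xi/2)$. So the density of $\omega$ is comparable to $|K_\xi|$. By John's theorem, the unit ball of the norm
$$\|\zeta\|_\xi:=\operatorname{osc}(\zeta;K_\xi)=\operatorname{osc}(\zeta;\mathcal C(\xi))+\operatorname{osc}(\zeta;\mathcal C(-\xi))$$
has volume comparable to $1/|K_\xi|$.

Suppose that $\|\zeta\|_\xi\le1/2$. Since
$$\delta_{\xi+\zeta}(x)=\max_{x'}\{\delta_\xi(x)-\delta_\xi(x')+\zeta^\top(x'-x)\},$$
inequality (7) shows that $(1+\delta_{\xi+\zeta})/(1+\delta_\xi)\in[1/2,2]$. The same holds for $-\xi$, so $\mathsf d(\xi,\xi+\zeta)\le1$.

Conversely, suppose that $\mathsf d(\xi,\xi')\le s$. Then $\delta_{\pm\xi'}\le2e^s$ on $\mathcal C(\pm\xi)$, and symmetrically. Hence $\|\xi'-\xi\|_\xi\le6e^s$. By (3), the volumes $|K_\xi|$ and $|K_{\xi'}|$ agree up to a factor $(2e^s)^d$.

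It follows that every $\mathsf d$-ball of radius $s\ge1$ has $\omega$-measure between $c$ and $e^{Cs}$.

For (a), the unit balls around the points are disjoint and lie in $\mathbb B_{CT}$. For (b), take a maximal separated set. The balls of radius $s+\log2$ around its points cover $\{T\le w\le2T\}$.

For (c), let $\xi$ be the center of the ball. The functions $(1+\delta_{\xi'})/(1+\delta_\xi)$ lie in a space of dimension $d+1$ and take values in $[e^{-s},e^s]$. They are at least $e^{-s}$ apart in supremum norm, so comparing volumes gives the bound. $\blacksquare$

**Proof of Proposition 1.** (i) The lower bound holds because $W$ is nondecreasing. For the upper bound, let $z\in\operatorname{cap}_{\mathcal D}(Te)+e$. The distance from $z$ to $\mathcal D$ lies in $[1-1/T,1]$, so $z$ belongs to a fixed shell of volume $O(1/T)$.

If $z'$ is the point of $\mathcal D$ nearest to $z$, then $e^\top(z-z')\ge1-1/T$. Hence $|e-(z-z')|^2\le2/T$. Integrating first over $e$ and then over $z$ gives $W(T)\lesssim T^d\cdot T^{-(d-1)/2}\cdot T^{-1}$.

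(ii) Suppose that a fixed convex body $K$ is within Hausdorff distance $C/T$ of a polytope made of $p$ simplices. We claim that
$$\int_{\mathbb B_T}|\operatorname{cap}_K(\xi)|\,d\xi\lesssim p(\log T)^d.\tag{10}$$
Dilate the polytope by $1+C/T$ about an interior point of $K$, so that it contains $K$. For $|\xi|\le T$, the set $\operatorname{cap}_K(\xi)$ is then covered by the sets $\operatorname{cap}_\Sigma(\xi/C)$ of its simplices $\Sigma$.

Consider the vectors $\xi$ that are maximized on $\Sigma$ at the vertex $v_0$, and use the coordinates $t_i=\xi^\top(v_0-v_i)\in[0,CT]$. Then $|\operatorname{cap}_\Sigma(\xi/C)|\,d\xi\le\prod_i\min(1,C/t_i)\,dt$. This proves (10), and (ii) is the case $K=\mathcal D$.

(iii) A ball of fixed radius rolls freely inside $\mathcal X$, so $|\mathcal C(Te)|\gtrsim T^{-(d+1)/2}$. The set $\operatorname{cap}_{\mathcal D}(Te)$ contains a translate of $\mathcal C(Te)$. Combine this with (i).

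(iv) The cap of $\mathcal D_1\times\mathcal D_2$ at $(\xi_1,\xi_2)$ contains the product of the caps at $2\xi_1,2\xi_2$, and lies in the product of the caps at $\xi_1,\xi_2$. Hence $\omega\asymp\omega_1\otimes\omega_2$.

(v) For $e,e'\in E$ we have $\delta_{Te}(e')=T|e-e'|^2/2$. A $4T^{-1/2}$-separated subset of $E$ therefore gives vectors $Te$ with pairwise $\mathsf d>2$. Lemma 1(a) yields $W(T)\ge T^{\alpha/2-o(1)}$.

Conversely, cut the circle into closed arcs of length about $T^{-1/2}$, and keep the first and last point of $E$ in each arc. Their hull is a polygon with $T^{\alpha/2+o(1)}$ vertices within distance $C/T$ of $\mathcal X$. Apply (10) to $\mathcal D=2\mathcal X$. $\blacksquare$

### B.2 Proof of Proposition 3

Put $\psi(t):=\min(t,t^2)$ and $H(u):=P\psi(u)$ for $u\ge0$. For $\tau\ge1$ we have $\tau\psi(t)\le\psi(\tau t)\le\tau^2\psi(t)$.

All function classes below are VC-subgraph, with index bounded in terms of $d$ and $k$. Indeed, their subgraphs are preimages, under a fixed map, of a family definable in the real exponential field. That field is o-minimal [17], and definable families in o-minimal structures are VC classes [18]. Suprema are measurable by continuity in the parameters.

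We need four lemmas. The first two treat a single expert.

**Lemma 2 (Envelopes).** *There are $O(RN)$ functions $U$, vanishing for $|y|>y_n$ and satisfying $nH(U)\le(\log R)^C$, with the following property. If $u=\lambda L_\theta$, $\lambda>0$, and $nH(u)\le1$, then $u\mathbf 1_{|y|\le y_n}\le U$ for one of them.*

*Proof.* We have $\lambda=Pu\le H(u)+\sqrt{H(u)}\le1$ for $n\ge4$. For a real number $m$ and $y\ge0$, define
$$F(m,y):=e^{-y^2/2}\psi\big(\lambda e^{y^2/2-(y-m)_+^2/(2\sigma)}\big),\qquad\bar F(m):=\int_0^{y_n}F(m,y)\,dy,$$
$$J(m):=\int_{\mathbb R}e^{-y^2/2}\psi\big(\lambda e^{y^2/2-(y-m)^2/(2\sigma)}\big)\,dy.$$
The functions $F$ and $\bar F$ are nondecreasing in $m$, and $J$ is even. Moreover,
$$e^{-y^2/2}\psi(u(x,\pm y))\lesssim F(\pm m(x),y),\qquad\int_{\mathcal X}J(m(x))\,dx\lesssim1/n.$$

Call $(m,y)$ *relevant* if $0\le y\le y_n$ and $F(m,y)\ge1/(nR)$. At a relevant point we have $(y-m)_+\lesssim R$, so $\log F$ is $CR$-Lipschitz within distance one of it. Hence, at relevant points,
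$$F(m,y)\lesssim F(m-1/R,y)\lesssim R\,\bar F(m-1/R).\tag{11}$$

**Step 1 - The covariate factor.** Let $M:=\max_{\mathcal X}|m(x)|$. Put $\pi^\pm=\pi_a^\pm$ if $|a|\le C_0R$, and $\pi^\pm=1$ otherwise. Whenever $\bar F\le\Gamma J$ on $(-\infty,M]$, we have
$$\bar F(\pm m(x)-1/R)\lesssim\Gamma\pi^\pm(x)/n.\tag{12}$$
If $|a|\le C_0R$, this follows by integrating $\bar F(\pm m(x)-1/R)\le\Gamma J(m(x'))$ over the set of $x'$ that defines $\pi^\pm_a(x)$. Otherwise, integrate over $\{|m(x')|\ge y_n\}$, and use that $\bar F$ is constant on $[y_n,\infty)$.

For $y\ge m$, the function $F$ equals the integrand of $J$. For $0\le y\le m$, it equals $\min(\lambda,\lambda^2e^{y^2/2})$, which is nondecreasing in $y$. Integrating over $[m,m+1]$ shows that $F(m,m)\lesssim J(m)$ for $m\ge0$. So we may take $\Gamma\asymp R$, and then (11) and (12) give
$$F(M,y)\le R^C/n\qquad(0\le y\le y_n).\tag{13}$$

Recall that $e^{y_n^2/2}=n$. By (13), for a large constant $C_1$, the argument of $\psi$ in $F(m,y)$ is at most one whenever $m\le M$ and $y\le y_n':=y_n-C_1(\log R)/R$. In this range,
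$$F(m,y)=\lambda^2e^{\chi_m(y)},\qquad\chi_m(y):=y^2/2-(y-m)_+^2/\sigma.$$
For $0\le m\le M$, the integral of $F$ over $[0,m\wedge y_n']$ is thus $O(F(m,m))$. The rest of $[0,m\wedge y_n]$ has length at most one. So (12) in fact holds with $\Gamma\asymp1$.

**Step 2 - The response factor.** Let $\kappa:=(2/\sigma-1)_+\lesssim1$. The function $\chi_m(y)+\kappa y^2/2$ is convex, so $\chi_m(y+t)+\chi_m(y-t)\ge2\chi_m(y)-1$ for $0\le t\le\kappa^{-1/2}$. Integrating over $t\le\min(\kappa^{-1/2},y,y_n'-y)$ gives, for $m\le M$ and $0<y<y_n'$,
$$F(m,y)\lesssim\Big(\sqrt\kappa+\frac1y+\frac1{y_n'-y}\Big)\bar F(m).\tag{14}$$

Suppose that $\kappa>0$. Then $\chi_M'(y)=\min\{y,\kappa(y_*-y)\}$, where $y_*=2M/(2-\sigma)$. With $\hat y:=y_*\wedge y_n'$, integration gives
$$\chi_M(\hat y)-\chi_M(y)\gtrsim\kappa(y-\hat y)^2\qquad(0\le y\le y_n').$$
If $(m,y)$ is relevant and $m\le M$, the left side is $O(\log R)$ by (13). Therefore $\sqrt\kappa\lesssim\log R/(1+|y-j|)$, where $j:=\lfloor\hat y\rfloor$. If $\kappa=0$, this holds with $j=0$.

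Use the first inequality of (11) and then (14) on $[1/R,\,y_n-2C_1(\log R)/R]$, and use (11) alone elsewhere. At all relevant points with $m\le M$, we get $F(m,y)\lesssim\nu_j(y)\bar F(m-1/R)$, where
$$\nu_j(y):=\log R\,\Big(\frac1{1+|y-j|}+\frac1{y+1/R}+\frac1{y_n-y+1/R}\Big).$$
Note that the same $j$ serves for both signs of the response.

By (12), it suffices to define $U$ on $|y|\le y_n$ by
$$e^{-y^2/2}\psi(U(x,y))=\frac Cn\Big(\frac1R+\nu_j(|y|)\Pi_l(x)\Big),$$
for integers $0\le j\le y_n$ and $1\le l\le N$. Since $\int_0^{y_n}\nu_j\lesssim(\log R)^2$, we have $nH(U)\le(\log R)^C$. $\square$

Fix $\eta\in(0,1/500)$. For $\alpha\in\{1,2,3\}$, put
$$\Psi_\alpha(u):=\sum_{i=1}^n\big\{\log(1+u)+\eta(u\wedge1)^2\big\}(Z_i)-nPu+\alpha\eta\,nH(u).$$
The next lemma is a bracketing argument in the style of [20], arranged to keep the leading constant.

**Lemma 3 (One expert).** *We have*
$$\sup_{\lambda>0,\ \theta\in\Theta}\Psi_1(\lambda L_\theta)\le(1-113\eta)^{-1}\log(RN)+O_P(\log\log R).$$

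*Proof.* For $B=1,2,4,\dots$, consider the functions $u=\lambda L_\theta$ with $B/2-1\le nH(u)\le B$. Lemma 2, applied to $u/B$, gives $\bar u:=u\mathbf 1_{|y|\le y_n}\le U':=BU$, where $nH(U')\le Q:=B^2(\log R)^C$. Since $2\eta\psi(u)\le u$, on $\Omega_n$ we have
$$\Psi_1(u)\le\Psi_2(\bar u)-\eta(B/2-1).\tag{15}$$

**Step 1 - Brackets.** The cutting lemma [21] states the following. Given finitely many hyperplanes in $\mathbb R^D$, one can cover $\mathbb R^D$ by $O(\varepsilon^{-D})$ closed, possibly unbounded simplices, so that the interior of each meets at most a fraction $\varepsilon$ of the hyperplanes. It extends to any probability law on hyperplanes by applying it to a large sample, because the sets of hyperplanes that cross a simplex form a VC class.

Write $u=e^\zeta/g_0$, where $\zeta$ is a quadratic polynomial in $(x,y,m_0(x))$, identified with its coefficient vector in $\mathbb R^D$. Draw $z$ from the law proportional to $\psi(U')dP$, and draw $t$ uniformly from $(0,1)$. Apply the cutting lemma, with $\varepsilon=1/Q$, to the random hyperplane
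$$\{\zeta:\ \zeta(z)=\log(tU'(z)g_0(z))\}.$$
For each simplex $\Sigma$, put
$$l:=U'\wedge\inf_{\zeta\in\Sigma}e^\zeta/g_0,\qquad v:=U'\wedge\sup_{\zeta\in\Sigma}e^\zeta/g_0.$$
The hyperplane crosses $\Sigma$ whenever $l(z)<tU'(z)<v(z)$. Hence
$$H(v-l)\le P\Big[\frac{v-l}{U'}\psi(U')\Big]\le\frac{H(U')}Q\le\frac1n.$$
So each $\bar u\le U'$ lies in one of $O(Q^D)$ brackets $[l,v]$ with $nH(v-l)\le1$.

**Step 2 - Inside a bracket.** Let $g:=(v-\bar u)/(1+v)$, so that $0\le g\le1\wedge(v-l)$. We have $\log(1+\bar u)\le\log(1+v)-g$ and $v-\bar u=g+gv$. Also,
$$nP(gv)\le nP[(v-l)(v\wedge1)]\le1+\sqrt{nH(v)}\le\eta nH(v)+C_\eta.$$
Therefore
$$\Psi_2(\bar u)\le\Psi_3(v)+\Xi+C_\eta,\qquad\Xi:=\sup_g\Big|\sum_i(g(Z_i)-Pg)\Big|,\tag{16}$$
where the supremum runs over the members of the bracket.

The functions $g$ form a VC-subgraph class whose envelope is at most one and has norm at most $n^{-1/2}$. Thus $\mathbb E\,\Xi\le C$ [19, Theorem 2.14.1]. Bousquet's inequality [22] gives
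$$\log\mathbb Ee^{t(\Xi-\mathbb E\Xi)}\le(1+2\mathbb E\,\Xi)(e^t-1-t)\qquad(t>0).$$
Hence $\mathbb Ee^{t\Xi}\le C_t$ for every $t>0$.

**Step 3 - Exponential moment.** Let $\gamma:=1-112\eta\ge1/2$. For $v\ge0$, we have
$$(1+v)^\gamma-1-\gamma v\le-\tfrac{1-\gamma}{16}\psi(v)=-7\eta\psi(v),\qquad(1+v)^\gamma\big(e^{\gamma\eta(v\wedge1)^2}-1\big)\le4\eta\psi(v).$$
The first inequality holds because the second derivative of $(1+v)^\gamma$ is negative everywhere, and is at most $-(1-\gamma)/8$ on $[0,1]$. By independence and $1+t\le e^t$, it follows that $\mathbb Ee^{\gamma\Psi_3(v)}\le1$.

With $\gamma':=1-113\eta$, Hölder's inequality gives $\mathbb Ee^{\gamma'(\Psi_3(v)+\Xi)}\le C_\eta$. Summing over brackets, envelopes and $B$, and using (15) and (16), we obtain
$$\mathbb E\big[e^{\gamma'\sup\Psi_1};\Omega_n\big]\le C_\eta RN\sum_B\big(B^2(\log R)^C\big)^De^{-\gamma'\eta B/2}\le C_\eta RN(\log R)^C.$$
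Markov's inequality finishes the proof. $\square$

The next lemma controls cancellations among bounded experts, by the Bautin ideal argument of [23]. Let
$$\mathcal S(\Theta'):=\{p_{\lambda,G}/g_0-1:\ \lambda\in[0,1],\ G\in\mathcal O_k(\Theta')\}.$$

**Lemma 4 (Bounded experts).** *For every compact $\Theta'\subset\Theta^\circ$, there is $\mathcal E\in L^2(P)$ such that $|s|\le\|s\|\,\mathcal E$ for all $s\in\mathcal S(\Theta')$.*

*Proof.* By homogeneity we may take $\lambda=1$. Choose $\sigma'\in(1,2)$ above all variances in $\Theta'$. We show that $\mathcal E=Ce^{y^2/2-y^2/(2\sigma')}$ works. If $g_0$ is not almost everywhere equal to any $p_{1,G}$ with $G\in\mathcal O_k(\Theta')$, then $\|s\|$ is bounded below by compactness, and we are done.

Otherwise we may take $g_0=p_{1,G_0}$. Let $t$ list the weights and atoms of $G$, and put $D_t:=p_{1,G}-p_{1,G_0}$. For $z=(x,y)$ and $z'\ne z$ in $\mathcal X\times\mathbb R$, consider the functions
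$$t\mapsto D_t(z)e^{y^2/(2\sigma')},\qquad t\mapsto\frac{D_t(z)-D_t(z')}{|z-z'|}.\tag{17}$$
They are holomorphic and uniformly bounded on a complex neighborhood of the compact parameter set.

Fix a parameter $t_0$. The ring of holomorphic germs at $t_0$ is Noetherian. Hence the ideal generated by all the germs $D_\cdot(z)$ is generated by finitely many of them, say those at $z_1,\dots,z_p$. It contains every function in (17).

We use division with bounds [24, Chapter II, Section D]. Every bounded holomorphic function on a fixed neighborhood of $t_0$ whose germ lies in the ideal is, on a fixed smaller neighborhood, a combination of the generators. The coefficients are bounded by a constant times its supremum norm.

Thus, near $t_0$, all functions in (17) are bounded by $C\max_i|D_t(z_i)|$. In particular, $D_t$ is Lipschitz with this constant. Integrating near the maximizing point $z_i$ gives
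$$\max_i|D_t(z_i)|\lesssim\int|D_t|\lesssim\|s\|.$$
The bound on the first function in (17) is now the claim near $t_0$. A finite cover of the parameter set finishes the proof. $\square$

**Lemma 5 (Remote experts).** *For every $\varepsilon>0$, there are a compact $\Theta'\subset\Theta^\circ$ and $\varepsilon'>0$ with the following property. If $u=\lambda L_\theta$ with $\theta\notin\Theta'$, $0<\lambda\le1$ and $P(u-1)_+\le\varepsilon'$, then $\lambda^2\le\varepsilon H(u)$.*

*Proof.* Otherwise there is a sequence of experts leaving every compact subset of $\Theta^\circ$, with $P(u-1)_+\to0$ and $H(u)\le\lambda^2/\varepsilon$. After passing to a subsequence, one of two cases occurs.

Suppose that $|(a,b)|\to\infty$. Then $|m(X)|\to\infty$ in probability, so there are sets $A$ with $P(A)\to0$ and $P(L_\theta\mathbf 1_A)\to1$. The bound $P(u\mathbf 1_A)\le P(A)+P(u-1)_+$ gives $\lambda\to0$. But then
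$$(1-o(1))\lambda=P(u\mathbf 1_A)\le H(u)+\sqrt{H(u)P(A)}=o(\lambda),$$
a contradiction.

Suppose instead that $\theta\to\theta_\infty$, whose variance is at least $2$. Then $L_{\theta_\infty}$ is unbounded and $PL_{\theta_\infty}^2=\infty$. Fatou's lemma first gives $\lambda\to0$, and then $H(u)/\lambda^2\to\infty$. This is again a contradiction. $\square$

**Main proof.** Write $r:=p_{\lambda,G}/g_0$, $\lambda_j:=\lambda p_j$ and $u_j:=\lambda_jL_{\theta_j}$. It suffices to consider parameters with $\ell_n\ge0$.

**Step 1 - Consistency.** For such parameters, concavity gives $\sum_i\log\frac{1+r(Z_i)}2\ge0$. On the other hand, Pinsker's inequality gives $P\log\frac{1+r}2\le-\frac12V(p_{\lambda,G},g_0)^2$. The functions $\log\frac{1+r}2$ form a VC-subgraph class with integrable envelope $C+y^2$, so they obey a uniform law of large numbers. Hence, uniformly over $\{\ell_n\ge0\}$,
$$P(u_j-1)_+\le P(r-1)_+=V(p_{\lambda,G},g_0)=o_P(1).\tag{18}$$

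**Step 2 - Splitting the likelihood.** Fix a compact $\Theta'\subset\Theta^\circ$, and call an atom *remote* if it lies outside $\Theta'$. Then $r=1+s+u-\lambda'$, where $s\in\mathcal S(\Theta')$, and $u$ and $\lambda'$ are the sums of $u_j$ and $\lambda_j$ over the remote atoms. Let $\mathcal E$ be as in Lemma 4.

Choose $y_1$ with $P(\mathcal E^2;|y|>y_1)\le1/2$. On $|y|\le y_1$, the ratio $r$ is bounded and $u\lesssim\lambda'$. So there, for some $c>0$,
$$\log r\le r-1-2c(r-1)^2\le r-1-cs^2+C\lambda'^2.$$

Next choose $y_2\ge y_1$ with $\frac k{2\eta}P(\mathcal E^2;|y|>y_2)\le c/4$. On $|y|\le y_2$, we have $\log r\le r-1$ and $u\le\log(1+u)+C\lambda'^2$. On $|y|>y_2$, we use
$$\log r\le\log(1+u)+\frac{s-\lambda'}{1+u}\le\log(1+u)+s-\lambda'+\frac\eta k(u\wedge1)^2+\frac k{4\eta}(s-\lambda')^2.$$
Finally, $\log(1+u)\le\sum\log(1+u_j)$ and $(u\wedge1)^2\le k\sum(u_j\wedge1)^2$. Altogether, for a constant $\Gamma=\Gamma(\Theta',\eta)$,
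$$\log r\le\Big[s-cs^2\mathbf 1_{|y|\le y_1}+\frac k{2\eta}s^2\mathbf 1_{|y|>y_2}\Big]+\sum_{\rm remote}\big\{\log(1+u_j)+\eta(u_j\wedge1)^2-\lambda_j+\Gamma\lambda_j^2\big\}.$$

The functions $s/\|s\|$ are centered and form a VC-subgraph class with envelope $\mathcal E$. This class is Donsker, and its squares obey a uniform law of large numbers on any fixed set [19]. The square bracket therefore sums over the sample to at most
$$O_P(1)\sqrt n\|s\|-(c/4-o_P(1))\,n\|s\|^2.$$
Thus, uniformly in the parameters,
$$\ell_n\le O_P(1)-\frac c8n\|s\|^2+\sum_{\rm remote}\big\{\Psi_1(u_j)-\eta nH(u_j)+\Gamma n\lambda_j^2\big\}.\tag{19}$$
When there are no remote atoms, this proves Proposition 2.

**Step 3 - An empty shell.** Start from any compact $\Theta_0\subset\Theta^\circ$. For $l=0,\dots,k$, choose a compact $\Theta_{l+1}\supset\Theta_l$ in $\Theta^\circ$ for which Lemma 5 holds with $\varepsilon=\eta/(2\Gamma(\Theta_l,\eta))$.

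Every $G$ has at most $k$ atoms, so one of the $k+1$ sets $\Theta_{l+1}\setminus\Theta_l$ contains none of them. Apply (19) with $\Theta'=\Theta_l$. The remote atoms then lie outside $\Theta_{l+1}$. By (18) and Lemma 5, with probability tending to one, every parameter with $\ell_n\ge0$ satisfies
$$\ell_n+\frac c8n\|s\|^2+\frac\eta2\sum_{\rm remote}nH(u_j)\le O_P(1)+\sum_{\rm remote}\Psi_1(u_j),\tag{20}$$
where $c$ is now the smallest of the $k+1$ constants from Step 2. There are at most $k$ remote atoms. Applying Lemma 3 and letting $\eta\to0$ proves Proposition 3. $\blacksquare$

**Proof of Corollary 1.** Since $\Lambda_n\to\infty$, inequality (20) applies to $(\hat\lambda_n,\widehat G_n)$ with probability tending to one. It shows that $\|s\|^2$ and $\lambda_j^2\lesssim H(u_j)$, for remote $j$, are $O_P(\log R/n)$. The first claim follows because $V\le\|s\|+\lambda'$.

If $\widehat G_n$ has fewer than $k$ atoms, or has an atom in $\Theta_0$, then at most $k-1$ of its atoms are remote. In that case (20) and Lemma 3 give
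$$\ell_n\le(k-1)(1-113\eta)^{-1}\log(RN)+o_P(\log R).$$
For small $\eta$, this contradicts the identity $\Lambda_n/2=k\log(RN)+o_P(\log R)$ proved in Appendix A. $\blacksquare$

### B.3 Proof of Proposition 4

For the experts in question, $S_\theta\le L_\theta\lesssim e^{3\rho|y|}$. Hence $PS_\theta^4=n^{o(1)}$, and on $\Omega_n$ we have $\max_{i,\theta}S_\theta(Z_i)=n^{o(1)}$.

Consider the vector with coordinates $n^{-1/2}\sum_i(S_\theta(Z_i)-PS_\theta)$. Its dimension is $p\le R^C$, and the third absolute moments of its summands add up to $\beta\le n^{-1/2+o(1)}$. Yurinskii's coupling [25, Chapter 10] places a sum of independent centered vectors within distance $O_P((p\beta)^{1/3})$ of a Gaussian vector with the same covariance. Here this distance is $o_P(1)$.

That Gaussian vector has the law of $(\mathbb G(S_\theta)-PS_\theta\,\mathbb G(1))_\theta$, and $0<PS_\theta\le1$. Hence the expert $\theta_j\in\mathcal T_j$ with the largest coordinate has coordinate at least $t-o_P(\sqrt{\log R})$.

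Give $\theta_j$ the weight $\lambda p_j=t/(\sqrt n\|L_{\theta_j}\|)$. These weights sum to less than one for large $n$. The resulting ratio $r=p_{\lambda,G}/g_0$ satisfies
$$r-1=\frac t{\sqrt n}\sum_{j=1}^k(S_{\theta_j}-PS_{\theta_j}).$$
Thus $\max_i|r(Z_i)-1|=o_P(1)$, and $\sum_i(r(Z_i)-1)\ge kt^2-o_P(\log R)$.

For each fixed choice of one expert per set, the variance of $\sum_jS_{\theta_j}$ is at most $k+o(1)$. Chebyshev's inequality and a union bound over the $R^{O(1)}$ choices give $\sum_i(r(Z_i)-1)^2\le(k+o_P(1))t^2$. Expanding the logarithm to second order yields
$$\Lambda_n\ge2\sum_i\log r(Z_i)\ge kt^2-o_P(\log R).\qquad\blacksquare$$
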